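# A Sharp Line Search Threshold for Convergence of the Modified Hestenes-Stiefel Iterates on Subanalytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Hestenes-Stiefel (MHS) conjugate gradient method of Wei, Huang and Tao is known to satisfy $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz. We assume in addition that the objective is subanalytic, for example real analytic or semialgebraic. If the weak Wolfe-Powell parameters satisfy $8\delta>1+\sigma$, the whole sequence of iterates converges to a stationary point along a path of finite length. If $8\delta<1+\sigma$, the iterates can fail to converge for a semialgebraic function of three variables, even with strong Wolfe-Powell steps. The case of equality is left open. For all Wolfe-Powell parameters, the smallest of the first $k$ gradient norms is $o(1/k)$.

**Keywords** conjugate gradient method; Wolfe-Powell line search; convergence of iterates; subanalytic function; Lipschitz stratification.

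**MR(2020) Subject Classification** 90C30; 65K05; 32B20

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for minimizing $f$ has the form

$$x_{k+1}=x_k+t_kd_k,\tag{1.1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.2}$$

where $g_k=g(x_k)$. The weak Wolfe-Powell (WWP) line search accepts $t_k>0$ if

$$f(x_{k+1})-f(x_k)\le\delta t_kg_k^{T}d_k,\tag{1.3}$$

$$g_{k+1}^{T}d_k\ge\sigma g_k^{T}d_k,\tag{1.4}$$

where $0<\delta<\sigma<1$. The strong Wolfe-Powell (SWP) line search replaces (1.4) by

$$|g_{k+1}^{T}d_k|\le\sigma|g_k^{T}d_k|.\tag{1.5}$$

Wei, Huang and Tao [20] introduced the MHS method, whose parameter can be written as

$$\beta_k^{\rm HS*}=\beta_k^{\rm DY}\sin^2\alpha_k,\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^{T}(g_k-g_{k-1})}.\tag{1.6}$$

Here $\alpha_k$ is the angle between $g_k$ and $g_{k-1}$, and $\beta_k^{\rm DY}$ is the Dai-Yuan parameter [6]. Following Gilbert and Nocedal [10], they proved $\liminf\|g_k\|=0$ for SWP steps with $\sigma<1/2$, assuming a bounded level set and a Lipschitz gradient. Since $0\le\beta_k^{\rm HS*}\le\beta_k^{\rm DY}$, a theorem of Dai and Yuan [7] gives the same conclusion for all WWP steps. Neither result says that $g_k\to0$ or that $\{x_k\}$ converges.

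Convergence of iterates is usually derived from the Łojasiewicz inequality. Absil, Mahony and Andrews [1] did this for Wolfe-Powell steps on analytic functions, provided the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. The theory of Attouch, Bolte and Svaiter [3] needs sufficient decrease and relative error conditions, and Josz, Lai and Li [14] treat momentum with constant parameters. The MHS method enforces none of these conditions. The complexity bounds for conjugate gradient methods in [4, 18] rely on restarts, which it does not use either.

In this paper we keep the MHS formula and the assumptions of [20] on $f$, and add the assumption that $f$ is subanalytic. We prove the following.

- For all WWP parameters, $\min_{j\le k}\|g_j\|=o(1/k)$ (Theorem 3.1).
- If $8\delta>1+\sigma$, every WWP run has finite length and converges to a stationary point (Theorem 3.2). The condition holds for every $\sigma$ when $\delta\ge1/4$, and for every $\sigma<1/2$ when $\delta\ge3/16$.
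- For polynomials of degree at most four, the same conclusion holds without a condition on $\delta$ if the steps satisfy (1.5) with $\sigma<1/7$ and the slope at each midpoint is nonpositive. This includes the exact search for the first local minimizer (Corollary 3.1).
- If $8\delta<1+\sigma$ and $n\ge3$, some SWP run on a semialgebraic function does not converge (Theorem 4.1).

The main tool is a vector field that crosses the level sets of $f$ and has an explicit Lipschitz constant. We build it from Lipschitz stratifications, which Lai and Song [16] and Chzhen and Schechtman [5] have used in a different way for subgradient methods.

Section 2 states the algorithm, the assumptions and the quoted results. Section 3 proves convergence, Section 4 gives the counterexample, and Section 5 concludes.

## 2. Algorithm and preliminaries

**Algorithm 2.1** (MHS method [20], with WWP steps allowed)

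Step 0. Choose $x_1\in\mathbb R^n$ and put $k=1$.

Step 1. Stop if $g_k=0$. Otherwise form $d_k$ from (1.2) and (1.6).

Step 2. Choose any $t_k>0$ satisfying (1.3) and (1.4), and form $x_{k+1}$ from (1.1).

Step 3. Increase $k$ by one and return to Step 1.

**Assumption A** The set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

**Assumption B** The gradient is $L$-Lipschitz on a compact neighborhood $K$ of $\Omega$.

**Assumption C** The graph of $f|_K$ is subanalytic.

For real analytic $f$, Assumption A implies B and C, with $K$ a large ball.

We write *definable* for globally subanalytic. We use the standard properties of this class [8]: closure under first-order definitions, definable choice, the monotonicity theorem, and uniform finiteness in definable families. A bounded definable function of $e>0$ has, near $0$, a convergent Puiseux expansion $\sum_{a\ge0}c_ae^a$. Its *order* is the least $a$ with $c_a\ne0$, and its derivative is $o(1/e)$.

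**Lemma 2.1** *Let $\{M_e\}$ be a definable family of compact subsets of $\mathbb R^n$. There are definable families of closed sets $\emptyset=S_e^{-1}\subset S_e^0\subset\dots\subset S_e^n=M_e$ and a constant $C$, independent of $e$, with the following properties. Each stratum $S_e^j\setminus S_e^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. If $u$ is a unit vector tangent to it at $p$, there is a vector field $W$ on $M_e$, tangent to all strata, with*

$$W(p)=u,\qquad \operatorname{Lip}W\le C/\min\{1,\operatorname{dist}(p,S_e^{j-1})\}.$$

Stratifications satisfying Mostowski's conditions [17] with constants independent of $e$ exist by Halupczok and Yin [11, Theorem 1.3.5]. The field $W$ comes from the extension property [19, Proposition 1.5], applied stratum by stratum to the field equal to $u$ at $p$ and to $0$ on $S_e^{j-1}$. The extension constant depends only on $n$ and on the constants in Mostowski's conditions.

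**Lemma 2.2** (Fefferman and Shvartsman [9, Theorem 1.1]) *Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If every set of at most $2^n$ points admits a $1$-Lipschitz selection, then the whole space admits a $\Gamma$-Lipschitz selection, where $\Gamma$ depends only on $n$.*

## 3. Global convergence results

Throughout this section Assumptions A–C hold and the algorithm does not stop. We use only $\delta,\sigma\in(0,1)$; the inequality $\delta<\sigma$ serves to guarantee that steps exist. After adding a constant to $f$, we may suppose that $f(x_k)\downarrow0$. Put

$$e_k=f(x_k),\quad \Delta_k=e_k-e_{k+1},\quad a_k=-g_k^Td_k,\quad v_k=d_k/a_k,$$

$$h_k=t_ka_k,\qquad q_k=\|v_k\|^2,\qquad l_k=g_k^Tv_{k-1}.$$

Then $x_{k+1}=x_k+h_kv_k$ and $g_k^Tv_k=-1$. Conditions (1.3), (1.4) and (1.5) become $\Delta_k\ge\delta h_k$, $l_{k+1}\ge-\sigma$ and $|l_{k+1}|\le\sigma$. The first lemma is a form of the recurrence of Dai and Yuan [6, 7].

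**Lemma 3.1** *We have $a_k>0$ for all $k$. For $k\ge2$,*

$$v_k=\xi_kv_{k-1}-\mu_kg_k,\qquad \xi_k=\frac{\sin^2\alpha_k}{1+l_k\cos^2\alpha_k},\qquad \mu_k=\frac{1+\xi_kl_k}{\|g_k\|^2},\tag{3.1}$$

*where $\xi_k\ge0$ and $1-\xi_k\ge(1-\sigma)\cos^2\alpha_k$. The number $b_k=\mu_k\|g_k\|$ satisfies $b_k\ge(1-\sigma)/\|g_k\|$, and*

$$q_k=\xi_k^2q_{k-1}+2\mu_k-b_k^2=\xi_k^2q_{k-1}+\frac{1-\xi_k^2l_k^2}{\|g_k\|^2}.\tag{3.2}$$

*Moreover, $\Delta_k\ge\delta(1-\sigma)/(Lq_k)$ for all $k$.*

**Proof** Clearly $a_1>0$. If $a_{k-1}>0$, then $1+l_k\ge1-\sigma$ and

$$d_k=-g_k+\frac{\|g_k\|^2\sin^2\alpha_k}{1+l_k}v_{k-1},\qquad a_k=\|g_k\|^2\,\frac{1+l_k\cos^2\alpha_k}{1+l_k}>0.$$

Dividing by $a_k$ and using $g_k^Tv_k=-1$ gives (3.1). Next,

$$1-\xi_k=\frac{(1+l_k)\cos^2\alpha_k}{1+l_k\cos^2\alpha_k}\ge(1-\sigma)\cos^2\alpha_k.$$

Hence $\xi_kl_k\ge-\sigma$, which bounds $b_k$ from below. Squaring $v_k+\mu_kg_k=\xi_kv_{k-1}$ gives (3.2). Finally, $1-\sigma\le(g_{k+1}-g_k)^Tv_k\le Lh_kq_k$. □

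Put $D_k=b_k^2+(1-\xi_k)q_{k-1}$. The next lemma is where the factor $\sin^2\alpha_k$ is needed. As in [10], it uses the fact that slowly changing directions produce an almost straight path.

**Lemma 3.2** *There are an integer $M$ and $c_0>0$ such that every finite set $I$ of consecutive indices $k\ge2$ satisfies*

$$\Big(\sum_{k\in I}\Delta_{k-1}\Big)\Big(\sum_{k\in I}D_k\Big)\ge c_0\lfloor |I|/M\rfloor^2.\tag{3.3}$$

**Proof** The map $g/\|g\|$ is definable on $\{x\in\operatorname{int}K:g(x)\ne0\}$. On any line, its domain splits into a uniformly bounded number of points and intervals on which all its coordinates are monotone. Its variation along lines is therefore at most a constant $V$. Fix $M>2V+1$. By the Cauchy-Schwarz inequality it suffices to treat $|I|=M$.

Write $H^2=\sum_ID_k$ and $\Delta=\sum_I\Delta_{k-1}$. For $k\in I$ we have $\|g_k\|\ge(1-\sigma)/H$. In particular, $H$ is bounded below by a positive constant. If $q_{k-1}\le4H^2/(1-\sigma)$ for some $k\in I$, the last assertion of Lemma 3.1 gives (3.3).

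Otherwise $1-\xi_k\le(1-\sigma)/4$, and so $|\cos\alpha_k|\le1/2$, for all $k\in I$. Consecutive unit gradients are then at distance at least $1$. By (3.1), $\|v_k-v_{k-1}\|\le2H$. Let $i=\min I$ and $y_k=x_i+(h_i+\dots+h_{k-1})v_i$. These points lie in order on a line, and

$$\|x_k-y_k\|\le2MH\Delta/\delta\qquad(k\in I).$$

Suppose that $\Delta H^2<c_0$, with $c_0$ sufficiently small. Then $y_k\in\operatorname{int}K$ and $\|g(y_k)-g_k\|\le\|g_k\|/8$. Thus the unit gradients at consecutive points $y_k$ are at distance at least $1/2$. This gives $(M-1)/2\le V$, a contradiction. □

By the Łojasiewicz inequality [15], there are $\theta\in(1/2,1)$ and $c>0$ such that $\|g_k\|\ge ce_k^\theta$ for all $k$. The following rates have the form known for proximal and gradient methods [2, 13].

**Theorem 3.1** *Suppose that Assumptions A–C hold, and let $\theta$ be as above. For all WWP parameters, Algorithm 2.1 satisfies*

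$$e_k=O(k^{-1/(2\theta-1)}),\qquad \min_{j\le k}\|g_j\|=O(k^{-\theta/(2\theta-1)})=o(1/k).$$

**Proof** Let $m_k=\min_{j\le k}\|g_j\|$, so that $m_k\ge ce_k^\theta$. Since $2\mu_k\le b_k^2/2+2/\|g_k\|^2$, (3.2) gives $q_k-q_{k-1}\le-D_k/2+2/\|g_k\|^2$. As $q_1=1/\|g_1\|^2$, we get $\sum_{k=2}^{2N}D_k\le8N/m_{2N}^2$. For $N\ge M$, apply (3.3) to $I=\{N+1,\dots,2N\}$. With a constant $c_1>0$, this yields

$$e_N\ge c_1Nm_{2N}^2\ge c_1c^2Ne_{2N}^{2\theta}.\tag{3.4}$$

Hence $E_N=e_NN^{1/(2\theta-1)}$ satisfies $E_{2N}^{2\theta}\le CE_N$. Because $2\theta>1$, $E_N$ is bounded along $N=2^jM$. Both estimates now follow from (3.4) and the monotonicity of $e_k$ and $m_k$. □

We next construct the vector field. For small $e>0$ let

$$M_e=\{x\in\Omega:f(x)=e\},\qquad B_e=\{x\in\Omega:e/2\le f(x)\le e\}.$$

An *arc* is a definable map $e\mapsto x(e)\in M_e$, defined for small $e>0$. Asymptotic notation refers to $e\to0$, and $P_T$ is the orthogonal projection onto a subspace $T$.

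Take the sets $S_e^j$ of Lemma 2.1 and put $\rho_j(x)=\min\{1,\operatorname{dist}(x,S_e^j)\}$, so that $\rho_{-1}=1$. For $s>0$, let $F_j(x)$ be the vector with coordinates

$$\frac{\rho_j(x+s\mathbf i_l)^2-\rho_j(x-s\mathbf i_l)^2}{4s},\qquad l=1,\dots,n,$$

where the $\mathbf i_l$ form the standard basis. With $\chi(t)=\min\{1,\max\{0,2-t\}\}$, define

$$G_{e,s}=\sum_{j=0}^n\big[\chi(\rho_j/s)-\chi(\rho_{j-1}/s)\big]F_j.$$

The $j$th bracket lies in $[0,1]$, is $2/s$-Lipschitz, and vanishes outside $\{\rho_j\le2s\}$. On that set each coordinate of $F_j$ is bounded by $3s$ and is $3$-Lipschitz. Thus, with $C_1$ depending only on $n$,

$$\|G_{e,s}\|\le C_1s,\qquad \operatorname{Lip}G_{e,s}\le C_1.\tag{3.5}$$

**Lemma 3.3** *There is an integer $N_0$ such that, for every arc $x(e)$ and all but at most $N_0$ rational numbers $a>0$, the following holds with $s=e^a$. There are a subspace $T$ with orthonormal basis $\{u_l\}$ and fields $W_l$ on $M_e$, all depending on $e$, such that*

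*(i) $g^TW_l=0$, $W_l(x(e))=u_l+o(1)$ and $\operatorname{Lip}W_l=o(1/s)$;*

*(ii) $G_{e,s}-P_{T^\perp}$ has Lipschitz constant $o(1)$ on the ball $B(x(e),s/2)$.*

**Proof** Exclude the orders of the functions $\rho_j(x(e))$. For any other $a$ there is a unique $j$ with $\rho_j(x)=o(s)$ and $s=o(\rho_{j-1}(x))$.

For each $j$ that arises, choose definably a point $p(e)\in S_e^j$ nearest to $x(e)$. Let $R=\rho_{j-1}(p)$ and let $T$ be the tangent space to the stratum at $p$. These objects depend on $j$ but not otherwise on $a$. We have $\|x-p\|=o(s)$ and $s=o(R)$. Lemma 2.1 gives fields with $W_l(p)=u_l$ and $\operatorname{Lip}W_l\le C/R$. Since $f$ is constant on the strata, (i) follows.

Let $c>0$ be a small constant. At $y\in S_e^j\cap B(p,cR)$, the vectors $W_l(y)$ span the tangent space, which therefore makes an angle $O(\|y-p\|/R)$ with $T$. Hence the slice

$$\Sigma_e=S_e^j\cap(p+T^\perp)\cap B(p,cR)$$

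is discrete. By uniform finiteness, its cardinality has a bound independent of $e$ and of the arc. For small $e$ its points form arcs $y(e)$, and we also exclude the orders of $\|y(e)-p(e)\|$. The number of excluded values is bounded independently of $x(\cdot)$. For the remaining $a$, every point of $\Sigma_e$ within $O(s)$ of $p$ is within $o(s)$ of $p$.

The set $S_e^j$ is closed, and $P_T$ is a local diffeomorphism on $S_e^j\cap B(p,cR)$. Starting at any point of $S_e^j\cap B(p,4s)$, we can thus lift a segment in $T$ of length at most $4s$ to a path in $S_e^j$. Along this path the $T^\perp$ component changes by $O(s^2/R)=o(s)$. Lifting from $p$ shows that every point of $(p+T)\cap B(p,4s)$ is within $o(s)$ of $S_e^j$. Lifting towards the slice shows that every point of $S_e^j\cap B(p,4s)$ is within $o(s)$ of $p+T$.

Let $y\in B(p,2s)$ and let $\pi(y)$ be any nearest point of $S_e^j$. These two facts and Pythagoras' theorem give, uniformly,

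$$y-\pi(y)=P_{T^\perp}(y-p)+o(s).$$

Since $\nabla\rho_j^2(y)=2(y-\pi(y))$ almost everywhere in $B(p,2s)$, the function $\rho_j^2-\|P_{T^\perp}(\cdot-p)\|^2$ has Lipschitz constant $o(s)$ there. Therefore $F_j-P_{T^\perp}$ has Lipschitz constant $o(1)$ on $B(x,s/2)$. On this ball $G_{e,s}=F_j$ for small $e$, which proves (ii). □

The next lemma turns statements about arcs into uniform statements on $B_e$.

**Lemma 3.4** *Let $\mathcal A(x)\subset\mathbb R^n$ be a definable family, and fix $N$ and $c>0$. Suppose that for any arcs $x_1,\dots,x_N$ there are $z_i(e)\in\mathcal A(x_i(e))$ with $z_i\to0$ and $\|z_i-z_j\|\le c\|x_i-x_j\|$ for small $e$. Then there is $\gamma>0$ such that, for small $e$, any $y_1,\dots,y_N\in B_e$ admit $z_i\in\mathcal A(y_i)$ with*

$$\|z_i\|\le e^\gamma,\qquad \|z_i-z_j\|\le c\|y_i-y_j\|+e^\gamma|f(y_i)-f(y_j)|/e.$$

**Proof** Let $\tau(e)$ be the infimum of the numbers in $(0,1)$ that can replace $e^\gamma$ in this conclusion, with $\tau(e)=1$ if there are none. This function is definable, so it suffices to show that $\tau(e)\to0$.

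Otherwise there are $\tau_0>0$ and definable $y_i(e)\in B_e$ for which $\tau_0$ fails for all small $e$. The functions $\phi_i(e)=f(y_i(e))\in[e/2,e]$ are continuous and strictly increasing near $0$, so $x_i=y_i\circ\phi_i^{-1}$ are arcs. The vectors $z_i(e)$ in the hypothesis can be taken definable: choose an admissible tuple whose norm is within $e$ of the infimum. All $x_i'$ and $z_i'$ are $o(1/e)$. Hence

$$\begin{aligned}\|z_i(\phi_i)-z_j(\phi_j)\|&\le c\|x_i(\phi_i)-x_j(\phi_i)\|+o(1/e)|\phi_i-\phi_j|\\&\le c\|y_i-y_j\|+o(1/e)|\phi_i-\phi_j|.\end{aligned}$$

The vectors $z_i(\phi_i)\in\mathcal A(y_i)$ tend to zero, so $\tau_0$ does not fail. □

**Lemma 3.5** *Let $\lambda\in(0,1)$ be rational and $\Lambda>\lambda$. There are $\gamma,C>0$ such that, for every small $e$, some map $X:B_e\to\mathbb R^n$ satisfies*

$$\|X(x)\|\le2e^\gamma,\qquad g(x)^TX(x)\ge f(x)-e^\lambda\|g(x)\|,\tag{3.6}$$

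$$\|X(x)-X(y)\|\le\Lambda\|x-y\|+Ce^{\gamma-1}|f(x)-f(y)|.\tag{3.7}$$

**Proof** Take a large integer $m$, put $\omega=\lambda/m$, and let $a$ run over $\omega,2\omega,\dots,m\omega$. Define

$$G(x)=\omega\sum_aG_{f(x),f(x)^a}(x),$$

$$\mathcal A(x)=\{z:g(x)^T(G(x)+z)\ge f(x)-f(x)^\lambda\|g(x)\|\}.$$

Both are definable.

Consider at most $N=2^n$ distinct arcs $x_i(e)=\sum_tc_{i,t}e^t$, and write $x_i^{>a}=\sum_{t>a}c_{i,t}e^t$. Call $a$ *bad* if it is the order of some $x_i-x_j$ or is excluded by Lemma 3.3 for some $x_i$. There are at most $N_1=NN_0+N^2$ bad values, whatever $m$ is.

Suppose that $a$ is not bad, and put $s=e^a$. Group the arcs into classes by the relation $\|x_i-x_j\|=o(s)$. Arcs in different classes satisfy $s=o(\|x_i-x_j\|)$. In each class choose one arc $x$, apply Lemma 3.3 to it, and put

$$w_i^a=\sum_l u_l^T(x_i-x)\,W_l(x_i).$$

For bad $a$ put $w_i^a=0$. In both cases $g(x_i)^Tw_i^a=0$, and

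$$R_i^a:=x_i^{>a}-w_i^a-G_{e,e^a}(x_i)=O(e^a).$$

If $a$ is not bad and $x_i,x_j$ lie in one class, then $x_i^{>a}-x_j^{>a}=x_i-x_j$, and Lemma 3.3 gives

$$w_i^a-w_j^a=P_T(x_i-x_j)+o(\|x_i-x_j\|),$$

$$G_{e,s}(x_i)-G_{e,s}(x_j)=P_{T^\perp}(x_i-x_j)+o(\|x_i-x_j\|).$$

For arcs in different classes we use the bounds $O(s)$. It follows that, for all pairs,

$$\|R_i^a-R_j^a\|=o(\|x_i-x_j\|),\qquad \|G_{e,s}(x_i)-G_{e,s}(x_j)\|\le(1+o(1))\|x_i-x_j\|.\tag{3.8}$$

If $a$ is bad, both left sides are at most $(2+C_1)\|x_i-x_j\|$ for small $e$, by (3.5) and comparison of leading terms.

Now let $Y_i=\sum_t\min\{t,\lambda\}c_{i,t}e^t=ex_i'(e)+o(e^\lambda)$. Differentiating $f(x_i(e))=e$ gives, for small $e$,

$$g(x_i)^TY_i\ge e-e^\lambda\|g(x_i)\|.$$

The series $E_i=Y_i-\omega\sum_ax_i^{>a}$ is obtained from $x_i$ by multiplying each $c_{i,t}$ by a number in $[0,\omega]$. This number is independent of $i$ and vanishes for $t=0$. Thus $E_i\to0$ and $\|E_i-E_j\|\le(\omega+o(1))\|x_i-x_j\|$. Consequently

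$$z_i:=Y_i-\omega\sum_aw_i^a-G(x_i)=E_i+\omega\sum_aR_i^a$$

belongs to $\mathcal A(x_i)$ and tends to zero. Also $G(x_i)\to0$. With $C_2=3+N_1(2+C_1)$, summing over $a$ gives, for small $e$,

$$\|z_i-z_j\|\le C_2\omega\|x_i-x_j\|,\qquad \|G(x_i)-G(x_j)\|\le(\lambda+C_2\omega)\|x_i-x_j\|.$$

Apply Lemma 3.4 to $\mathcal A(x)$ and to $\{G(x)\}$, with a common $\gamma$. Then apply Lemma 2.2 to the sets $\mathcal A(x)\cap\{\|z\|\le e^\gamma\}$ on $B_e$, with the metric

$$C_2\omega\|x-y\|+e^{\gamma-1}|f(x)-f(y)|.$$

If $Z$ is the resulting selection, $X=G+Z$ satisfies (3.6), and it satisfies (3.7) with $\lambda+(1+\Gamma)C_2\omega$ in place of $\Lambda$. Since $C_2$ does not depend on $m$, this number is less than $\Lambda$ for large $m$. □

We can now prove the main result. Adding a cross term to an energy is a familiar device for damped second-order systems [12], and the final summation is the Łojasiewicz argument used in [1].

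**Theorem 3.2** *Suppose that Assumptions A–C hold and that*

$$8\delta>1+\sigma.$$

*Then every infinite run of Algorithm 2.1 satisfies $\sum_k\|x_{k+1}-x_k\|<\infty$ and converges to a point $x^*$ with $g(x^*)=0$. Moreover, $\|x_k-x^*\|+\|g_k\|=O(k^{-\nu})$ for some $\nu>0$.*

**Proof** Choose a rational $\lambda\in(1/4,1/2)$ and $\Lambda>\lambda$ such that $\kappa=(1+\sigma)\Lambda/\delta<2$. Let $\gamma$ be given by Lemma 3.5. For $A\in(1,2]$ close to $1$ we have $1-\kappa A(A-1)>A^{-2}$. Fix such an $A$, and then $\nu>0$ with

$$1-\kappa A(A-1)>A^{2\nu-2},\qquad \nu<\min\{\gamma,\,2\lambda-\tfrac12\}.\tag{3.9}$$

In particular $\nu<\lambda$. We shall prove that

$$\|v_k\|=O(e_k^{\nu-1}).\tag{3.10}$$

For a large integer $m$, put $e=A^{-m}$, $\Theta=e^{\nu-1}$, and

$$J_m=\{k:e/A<e_k\le e\},\qquad Q_m=\max\{q_k:e_k>e/A\},\qquad P=\max\{Q_{m-1},\Theta^2\}.$$

We claim that $Q_m\le A^{2-2\nu}P$ for all large $m$. We may assume that $Q_m=q_j>P$ for some $j\in J_m$. Let $i$ be the least index such that $q_k>P$ for all $k\in[i,j]$. Then $[i,j]\subset J_m$ and $q_{i-1}\le P$.

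Let $X$ be the field of Lemma 3.5 on $B_e$, and write $X_k=X(x_k)$. By (3.6), $(2e^\gamma+e^\lambda)\|g_i\|\ge e/A$, so $1/\|g_i\|=o(\Theta)$. Hence (3.2) gives $q_i\le(1+o(1))P$. For $k\in[i,j]$ define

$$\Phi_k=q_k+\frac{(1+\sigma)A^2}{e}X_k^Tv_k.$$

Since $e^{\gamma-1}=o(\Theta)$, we have $\Phi_k=(1+o(1))q_k$, uniformly in $k$.

For $i<k\le j$, (3.1) gives

$$X_k^Tv_k-X_{k-1}^Tv_{k-1}=(X_k-X_{k-1})^Tv_{k-1}-(1-\xi_k)X_k^Tv_{k-1}-\mu_kX_k^Tg_k.$$

By (3.6), (3.7) and $h_{k-1}\le\Delta_{k-1}/\delta$, the three terms on the right are at most

$$(\Lambda/\delta+o(1))\Delta_{k-1}q_{k-1},\qquad o(e)(1-\xi_k)q_{k-1},\qquad -\mu_ke/A+e^\lambda b_k,$$

respectively. From $b_k^2\ge(1-\sigma)\mu_k$ and $A\le2$ we also obtain

$$2\mu_k-b_k^2-(1+\sigma)A\mu_k\le-(A-1)b_k^2-2\sigma(A-1)\mu_k\le-(A-1)b_k^2.$$

Combine these estimates with (3.2), and use

$$(1+\sigma)A^2e^{\lambda-1}b_k\le\tfrac12(A-1)b_k^2+Ce^{2\lambda-2}.$$

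The result is

$$\Phi_k-\Phi_{k-1}\le(\kappa A^2+o(1))\frac{\Delta_{k-1}}{e}Q_m+Ce^{2\lambda-2}-\frac{A-1}{2}D_k.\tag{3.11}$$

We have $\sum_{i<k\le j}\Delta_{k-1}\le e(1-1/A)$. Put $N=\lfloor(j-i)/M\rfloor$. By Lemma 3.2, the last two terms of (3.11) sum to at most

$$CM(N+1)e^{2\lambda-2}-\frac{(A-1)c_0N^2}{2e}.$$

Maximizing over $N$ bounds this by $C'(e^{2\lambda-2}+e^{4\lambda-3})$, which is $o(\Theta^2)$ by (3.9). Summing (3.11) therefore gives

$$\big(1-\kappa A(A-1)-o(1)\big)Q_m\le(1+o(1))P,$$

and the claim follows from (3.9).

By the claim, $Q_mA^{-m(2-2\nu)}$ is bounded, which proves (3.10). Condition (1.3) and the concavity of $t^\nu$ now give

$$\|x_{k+1}-x_k\|=h_k\|v_k\|\le Ce_k^{\nu-1}(e_k-e_{k+1})\le\frac C\nu(e_k^\nu-e_{k+1}^\nu).$$

Hence the path has finite length, and its limit satisfies $\|x_k-x^*\|=O(e_k^\nu)$. Theorem 3.1 gives $g(x^*)=0$ and $e_k=O(1/k)$. Finally, $\|g_k\|\le L\|x_k-x^*\|$. □

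**Corollary 3.1** *Let $f$ be a polynomial of degree at most four that satisfies Assumption A. Suppose that the MHS steps satisfy (1.5) with $\sigma<1/7$ and $g(x_k+\frac12t_kd_k)^Td_k\le0$. Then the conclusions of Theorem 3.2 hold. In particular, they hold when $t_k$ is the first local minimizer of $f(x_k+td_k)$ on $t>0$.*

**Proof** Simpson's rule is exact for the derivative along the step, so $\Delta_k\ge(1-\sigma)h_k/6$. Thus (1.3) holds with $\delta=(1-\sigma)/6$, and $8\delta>1+\sigma$ because $\sigma<1/7$. □

## 4. A counterexample

This section shows that the constant $8$ in Theorem 3.2 cannot be increased. The iterates follow a shrinking circuit made of two half circles and two long steps, and $\|v_k\|$ grows on each lap. The mechanism resembles Fermi acceleration in a billiard with moving walls. Each half circle is the edge between two perpendicular faces, and alternating between the faces keeps $\xi_k$ close to $1$.

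**Theorem 4.1** *Let $0<\delta<\sigma<1$, $8\delta<1+\sigma$ and $n\ge3$. There is a semialgebraic function with locally Lipschitz gradient and bounded level sets on which some run of Algorithm 2.1, with all steps satisfying (1.3) and (1.5), does not converge.*

**Proof** It suffices to take $n=3$, since squares of further variables can be added. We use (3.1) and choose $h_k>0$ so that $\Delta_k\ge\delta h_k$ and $|l_{k+1}|\le\sigma$.

Choose constants in the following order, with $\gamma$ and $\kappa$ rational:

$$\max\{\tfrac12,4\delta\}<b<\tfrac{1+\sigma}2,\qquad \delta<c<\tfrac b4,\qquad 4<\gamma<\tfrac bc,\qquad 1<\kappa<\tfrac{\gamma-1}3.$$

Put $\bar u=(1-b)/2$ and $p=\gamma+1-\kappa$. Then $4\bar u-1\in(-\sigma,0)$ and $p-1>2\kappa+1$. Fix $R\ge2$ with

$$R(b-\gamma c)>2\pi\gamma.\tag{4.1}$$

*Step 1. The function.* Write $x=(w,z)\in\mathbb R^2\times\mathbb R$ and $\mathbf i=(1,0)$. Put

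$$c_0(r)=0,\qquad c_1(r)=Rr,\qquad c_2(r)=1,\qquad H_j(r)=\bar u r^\kappa c_j(r).$$

*Bend $j$* at level $r$ is a half of the circle $\|w-c_j(r)\mathbf i\|=r$, $z=H_j(r)$: the left half for $j=0$ and the right half for $j=1,2$. Let $N$ be a semialgebraic $C^2$ function with $N(t)=|t|$ for $|t|\ge1$. Near these bends define $r=r_j(x)$ by

$$\|w-c_j(r)\mathbf i\|+r^{p-1}N\Big(\frac{z-H_j(r)}{r^{p-1}}\Big)=r.\tag{4.2}$$

Let $\mathbf n$ be the unit vector along $w-c_j(r)\mathbf i$. As $r\to0$, the $r$-derivative of the left side minus the right side is $-1-c_j'\mathbf n^T\mathbf i+o(1)$. It is at most $-1/2$ within a small fixed multiple of $r$ from the bend.

Since $H_j(r)=o(r)$, the implicit function theorem defines $r_j$ on a truncated open cone that contains these bends for small $r$. Its vertex is the origin for $j=0,1$ and $(\mathbf i,0)$ for $j=2$, and the three cones can be taken disjoint. The function $r_j$ is semialgebraic, $C^2$, and comparable to the distance from the vertex. Differentiating (4.2) gives $\nabla r_j=O(1)$ and $\nabla^2r_j=O(r_j^{1-p})$. Hence $r_j^p$ has bounded Hessian.

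Take semialgebraic $C^2$ cutoffs $\chi_j$ supported in these cones, homogeneous of degree zero near the vertices, and equal to $1$ on smaller truncated cones around the bends. Then

$$f(x)=\sum_{j=0}^2\chi_j(x)r_j(x)^p+\max\{0,\|x\|^2-9\}^2$$

is semialgebraic, with locally Lipschitz gradient and bounded level sets. Near a bend, where $|z-H_j(r)|>r^{p-1}$, we have

$$g=G(\mathbf n,\varsigma),\qquad G=\frac{pr^{p-1}}m,\qquad m=1+c_j'\mathbf n^T\mathbf i+\varsigma H_j',$$

with $\varsigma=\operatorname{sign}(z-H_j(r))$. We call $\varsigma=1$ the upper face and $\varsigma=-1$ the lower face.

*Step 2. Short steps.* At an iterate write $v=(V,\zeta)$, with $V\in\mathbb R^2$ pointing counterclockwise along the bend. Put

$$\eta=\frac1{G\|V\|},\qquad u=-G\varsigma\zeta,\qquad y=\frac{|z-H_j(r)|}{2r\eta^2},\qquad \varrho=\frac1{pr^\gamma\|v\|}.$$

The identity $g^Tv=-1$ reads $G\mathbf n^TV=u-1$.

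We fix a small $\varepsilon>0$ and then a small initial level $\bar r$. Below, $o(1)$ tends to zero with $\bar r$, uniformly along the run. We shall maintain

$$u=\bar u+O(\varepsilon),\qquad y=\bar u^2/2+O(\varepsilon),\qquad \varrho=1+o(1).$$

Then $\eta=(1+o(1))mr^\kappa$. Thus $|z-H_j|$ is comparable to $r^{2\kappa+1}$ and exceeds $r^{p-1}$, so the formula for $g$ applies.

For $T=\bar u+O(\varepsilon)$ take $h=2r\eta T/\|V\|$, and mark new values by $+$. With $r$ held fixed, this step changes $\|w-c_j\mathbf i\|$ by $2r\eta^2(T(u-1+T)+o(1))$ and changes $z$ by $-2\varsigma r\eta^2uT$. It therefore crosses to the other face.

By (4.2), $r^+-r=O(r\eta^2)$. The center of the bend moves by $O(r\eta^2)$ and its height by $o(r\eta^2)$. It follows that $G^+/G=1+o(1)$, $\mathbf n^+-\mathbf n=O(\eta)$, and $G^+(\mathbf n^+)^TV=u-1+2T+o(1)$. Hence

$$y^+=uT-y+o(1),\qquad l=2(u+T)-1+o(1),\qquad \frac\Delta h=1-u-T+\frac{y-y^+}T+o(1).\tag{4.3}$$

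In particular $l=4\bar u-1+O(\varepsilon)$ and $\Delta/h=b+O(\varepsilon)$, so the SWP conditions hold.

Because the faces differ, $\cos\alpha=(\mathbf n^T\mathbf n^+-1)/2=O(\eta^2)$, and so $1-\xi=O(\eta^4)$. Let $\varphi$ be the counterclockwise angle from $V$ to $V^+$. Formulas (3.1) and (3.2) give

$$u^+=\tfrac{1+l}2-u+o(1)=T+o(1),\qquad \varphi=(u+T+o(1))\eta,\tag{4.4}$$

$$\ln\frac{\|v^+\|}{\|v\|}=\frac{1-l^2+o(1)}4\eta^2=(b+O(\varepsilon))\,mr^\kappa\varphi.\tag{4.5}$$

Since $0<\Delta<h$, we also have

$$0<\ln(r/r^+)\le2r^\kappa\varphi.\tag{4.6}$$

*Step 3. Passing a bend.* Call an iterate *regular* if $u=\bar u+o(1)$, $y=\bar u^2/2+o(1)$, and it lies on the lower face of bend $0$ or on the upper face of bend $1$ or $2$. From a regular iterate, and for $|\tau|\le\varepsilon$, take four short steps with

$$T_1=\bar u+\tau+\varepsilon,\quad T_3=\bar u+\tau-\varepsilon,\quad T_4=\bar u,\quad T_2=\frac{\bar u^2/2-y+uT_1-\bar uT_3}{2\varepsilon}=\bar u+o(1).$$

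By (4.3), the final value of $y$ is

$$T_3T_4-T_2T_3+T_1T_2-uT_1+y+o(1)=\bar u^2/2+o(1).$$

By (4.4), the final iterate is regular. The choice of $T_2$ cancels the incoming errors, so errors do not accumulate from one group to the next. The group turns $V$ by $(8\bar u+4\tau+o(1))\eta$.

Our target direction makes the counterclockwise angle $c\eta$ with $\mathbf i$ on bend $0$, and with $-\mathbf i$ on the other bends. Put $J=\lceil3\bar u/\varepsilon\rceil$. Repeat the group with $\tau=0$ until the remaining angle first falls below $8\bar u(J+1)\eta$. Then $J$ further groups, with a suitable common $\tau$ satisfying $|\tau|\le\varepsilon$, reach the target direction within $o(\eta)$. At this end of the bend, $m=1+o(1)$.

*Step 4. Long steps.* We now go from the current bend $i$ to bend $j$, where exactly one of $i,j$ is $0$. Let the last parameter $T_4$ of Step 3 vary in $[\bar u-\varepsilon,\bar u+\varepsilon]$. The departure data depend continuously on $T_4$. We have $u=T_4+o(1)$, and $V$ makes the angle $\vartheta=(c+T_4-\bar u+o(1))\eta$ with $\pm\mathbf i$.

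Put $Y=r\eta^2\bar u^2$ and $\psi=\arcsin((3\bar u-1)\eta)$. Determine $r^+$ by requiring that the distance from $c_j(r^+)\mathbf i$ to the line $w+\mathbb RV$, counted positively on its left, be $(r^+-Y)\cos\psi$. This equation is linear in $r^+$, with coefficient $1+o(1)$. The same distance from $c_i(r)\mathbf i$ is $r+O(r\eta^2)$. With $\ell=|c_j(r^+)-c_i(r)|$, we get

$$r-r^+=\ell\sin\vartheta+O(r\eta^2)=o(r),\tag{4.7}$$

where the last equality uses $\kappa>1$.

Let $w^+=w+hV$ be the point of the line with $\|w^+-c_j(r^+)\mathbf i\|=r^+-Y$ and $(\mathbf n^+)^TV=\|V\|\sin\psi$. Then $h\|V\|=(1+o(1))\ell$. The point $x+hv$ has level $r^+$ and lies on the face $-\varsigma$ provided that

$$z+h\zeta=H_j(r^+)-\varsigma Y.$$

Since $\eta=(1+o(1))r^\kappa$, the left side minus the right side equals $-\varsigma(T_4-\bar u+o(1))\eta\ell$. By the intermediate value theorem it vanishes for some $T_4=\bar u+o(1)$, which we choose.

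For this step, (4.7) gives $\Delta/h=c+o(1)>\delta$, and the choice of $\psi$ gives $l=4\bar u-1+o(1)$. So the SWP conditions hold. Again $\mathbf n^+-\mathbf n=O(\eta)$ and the faces differ, so $1-\xi=O(\eta^4)$. Thus $\ln\|v\|$ changes by $O(\eta^2)$, $u^+=\bar u+o(1)$ and $y^+=\bar u^2/2+o(1)$. We have reached a regular iterate at the entrance of bend $j$.

*Step 5. Laps.* A lap starts at the entrance of bend $0$ and returns there. If $\varrho>1$ at its start, we route it through bend $1$; otherwise we route it through bend $2$.

Consider a lap through bend $1$. The integral of $m$ over that bend with respect to the angle is $\pi+2R+o(1)$. By (4.5), $\ln\|v\|$ increases by at least $(2bR-O(\varepsilon))r^\kappa$. By (4.6) and (4.7), $\ln r$ decreases by at most $(4\pi+2cR+o(1))r^\kappa$. For small $\varepsilon$, (4.1) shows that $\ln\varrho$ decreases by at least a fixed positive multiple of the decrease of $\ln r$.

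On a lap through bend $2$, $\ln r$ decreases by $(2c+o(1))r^{\kappa-1}$, while $\ln\|v\|$ changes by $O(r^\kappa)$. Hence $\varrho$ increases.

Within either kind of lap, $\ln\varrho$ varies by $O(r^{\kappa-1})$, with a constant that is uniform for $\varrho\in[1/2,2]$. Starting from $\varrho=1$, induction gives $|\ln\varrho|=O(\bar r^{\kappa-1})$ throughout. This justifies the hypothesis $\varrho=1+o(1)$, and the construction continues indefinitely.

Every lap decreases $\ln r$ by at least a fixed multiple of $r^\kappa$, so $r\to0$. If all late laps went through bend $1$, then $\varrho$ would tend to $0$, contrary to the routing rule. Hence both the origin and $(\mathbf i,0)$ are cluster points.

*Step 6. The first iterate.* Choose $(x_2,v_2)$ on the lower face at the entrance of bend $0$, with $g_2^Tv_2=-1$, $r=\bar r$, $u=\bar u$, $y=\bar u^2/2$ and $\varrho=1$. Put $v_1=v_2+g_2/\|g_2\|^2$, so that $v_1\neq0$ and $g_2^Tv_1=0$. Take $h_1>0$ so large that $x_1=x_2-h_1v_1$ has norm greater than $4$.

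Add to $f$ a semialgebraic $C^2$ function supported in $B(x_1,1)$, chosen so that $g(x_1)=-v_1/\|v_1\|^2$ and $f(x_1)=f(x_2)+h_1$. The first step is then a steepest descent step with $\Delta_1=h_1$ and $l_2=0$. Since $g_1\perp g_2$, we have $\xi_2=1$, and (3.1) produces exactly $v_2$. □

The theorem applies to the values $\delta=0.01$, $\sigma=0.1$ used in the experiments of [20]. It does not conflict with the theorem of [20], because the gradients in the example tend to zero.

## 5. Conclusion

For subanalytic functions with a bounded level set and a Lipschitz gradient, the MHS iterates converge to a single stationary point whenever $8\delta>1+\sigma$. No restart or angle test is needed. When $8\delta<1+\sigma$ and $n\ge3$, convergence can fail even under the SWP line search, although the smallest gradient norm is still $o(1/k)$. We have not settled the case $8\delta=1+\sigma$. Our counterexample is not analytic, so a weaker condition may suffice for real analytic functions.

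## References

[1] ABSIL P A, MAHONY R, ANDREWS B. *Convergence of the iterates of descent methods for analytic cost functions* [J]. SIAM J. Optim., 2005, **16**(2): 531–547.

[2] ATTOUCH H, BOLTE J. *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features* [J]. Math. Program., 2009, **116**: 5–16.

[3] ATTOUCH H, BOLTE J, SVAITER B F. *Convergence of descent methods for semi-algebraic and tame problems* [J]. Math. Program., 2013, **137**: 91–129.

[4] CHAN-RENOUS-LEGOUBIN R, ROYER C W. *A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression* [J]. EURO J. Comput. Optim., 2022, **10**: 100044.

[5] CHZHEN E, SCHECHTMAN S. *On convergence rates of subgradient descent on semialgebraic functions* [R]. arXiv:2604.17060, 2026.

[6] DAI Yuhong, YUAN Yaxiang. *A nonlinear conjugate gradient method with a strong global convergence property* [J]. SIAM J. Optim., 1999, **10**(1): 177–182.

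[7] DAI Yuhong, YUAN Yaxiang. *An efficient hybrid conjugate gradient method for unconstrained optimization* [J]. Ann. Oper. Res., 2001, **103**: 33–47.

[8] VAN DEN DRIES L, MILLER C. *Geometric categories and o-minimal structures* [J]. Duke Math. J., 1996, **84**(2): 497–540.

[9] FEFFERMAN C, SHVARTSMAN P. *Sharp finiteness principles for Lipschitz selections* [J]. Geom. Funct. Anal., 2018, **28**: 1641–1705.

[10] GILBERT J C, NOCEDAL J. *Global convergence properties of conjugate gradient methods for optimization* [J]. SIAM J. Optim., 1992, **2**(1): 21–42.

[11] HALUPCZOK I, YIN Yimu. *Lipschitz stratifications in power-bounded o-minimal fields* [J]. J. Eur. Math. Soc., 2018, **20**: 2717–2767. Numbering as in arXiv:1509.02376.

[12] HARAUX A, JENDOUBI M A. *Convergence of solutions of second-order gradient-like systems with analytic nonlinearities* [J]. J. Differential Equations, 1998, **144**: 313–320.

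[13] JOSZ C. *Global convergence of the gradient method for functions definable in o-minimal structures* [J]. Math. Program., 2023, **202**: 355–383.

[14] JOSZ C, LAI Lexiao, LI Xiaopeng. *Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients* [J]. SIAM J. Optim., 2023, **33**(4): 3012–3037.

[15] KURDYKA K. *On gradients of functions definable in o-minimal structures* [J]. Ann. Inst. Fourier, 1998, **48**(3): 769–783.

[16] LAI Lexiao, SONG Mingzhi. *On the diameter of subgradient sequences in o-minimal structures* [R]. arXiv:2511.06868, 2025.

[17] MOSTOWSKI T. *Lipschitz equisingularity* [J]. Dissertationes Math., 1985, **243**.

[18] NEUMAIER A, KIMIAEI M, AZMI B. *Globally linearly convergent nonlinear conjugate gradients without Wolfe line search* [R]. Optimization Online, 2022.

[19] PARUSIŃSKI A. *Lipschitz properties of semi-analytic sets* [J]. Ann. Inst. Fourier, 1988, **38**(4): 189–213.

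[20] WEI Zengxin, HUANG Haidong, TAO Yanrong. *A modified Hestenes-Stiefel conjugate gradient method and its convergence* [J]. J. Math. Res. Exposition, 2010, **30**(2): 297–308.
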